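# Stability and instability of cluster formations in adaptive Kuramoto networks with weak inter-cluster plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Kuramoto networks are considered in which the nodes of a cluster share their natural frequency and receive equally many links from each other cluster. Feketa, Schaum and Meurer proved that the multi-cluster torus is stable for weak inter-cluster plasticity, under a condition that amounts to attractive couplings and a spanning tree inside every cluster. Here this condition is replaced by a two-sided test, valid for nonresonant cluster frequencies, any $C^1$ learning rule and any directed intra-cluster topology. The spectra of explicit matrices, one per cluster, decide between exponential stability and instability for all sufficiently weak inter-cluster plasticity, unless the leftmost eigenvalue lies on the imaginary axis. For two clusters of different frequencies in a connected undirected network with fixed intra-cluster plasticity, the earlier condition turns out to be necessary for the Hebbian rule and superfluous for an open set of phase-shifted rules. When that condition holds, an explicit plasticity threshold and region of attraction are obtained for arbitrary cluster frequencies.

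## 1. Introduction

Groups of oscillators that synchronize internally while drifting against each other occur in models of neural tissue, power grids and chemical systems. The Kuramoto model is the usual setting for their analysis (Dörfler and Bullo, 2014). Its adaptive version, in which the coupling strengths respond to the phases, serves as a model of synaptic plasticity (Berner et al., 2023).

The subject of this paper is the invariant torus that represents a multi-cluster formation of an adaptive network. It was constructed by Feketa et al. (2019). Feketa et al. (2020) proved its local asymptotic stability for sufficiently weak inter-cluster plasticity, assuming that each cluster is held together by its own links. Their theorem says nothing when this assumption fails, and they left quantitative estimates as an open problem.

For static coupling, stability conditions for internally connected clusters are given in Menara et al. (2020) and, by averaging, in Kato and Ishii (2022). Unconnected oscillators can also synchronize through a relay. This is shown for small Kuramoto–Sakaguchi networks in Qin et al. (2019), and for a chain of three Stuart–Landau oscillators in Kumar and Rosenblum (2021) and von der Gracht et al. (2023). The idea that such remote synchronization appears at second order in the coupling is taken from the last two works.

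For adaptive coupling, frequency clusters of identical oscillators are constructed in Berner et al. (2019), and master stability approaches are developed in Berner et al. (2021) and Lodi et al. (2024). Yoon and Kuehn (2026) estimate basins of complete and antipodal synchrony for identical, all-to-all coupled oscillators. Kuehn and Murphy (2026) derive effective higher-order interactions in the limit of fast adaptation.

In the present paper, the leading effect of the adaptive inter-cluster links on stability is computed for general networks. For nonresonant frequencies and weak inter-cluster plasticity, this gives a stability criterion that is necessary and sufficient apart from a critical case (Theorem 3). It shows that clusters without internal links, or with repulsive ones, can be stable. Under the hypothesis of Feketa et al. (2020), Theorem 4 supplies the quantitative estimates they asked for, without any nonresonance assumption.

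Section 2 introduces the model and the torus. Section 3 contains the stability results and their proofs. Two examples follow in Section 4, and Section 5 lists what remains open.

**Notation.** $\mathcal T_m$ is the $m$-torus, $\langle f\rangle$ is the mean of $f$ over a torus, and $\hat f(q)=\langle f(\psi)\mathrm e^{-\mathrm iq\psi}\rangle$ for $f$ on $\mathcal T_1$. The vector of ones is $\mathbf 1$. If a matrix $B$ with $B\mathbf 1=0$ preserves a subspace $\mathcal W\ni\mathbf 1$, then $B|_{\mathcal W/\mathbf 1}$ is the induced map on $\mathcal W/\mathbb R\mathbf 1$. Its eigenvalues are those of $B|_{\mathcal W}$ with one zero removed. Differential inequalities for Lipschitz functions hold almost everywhere.

## 2. Preliminaries and Problem Statement

Let $\mathcal G$ be a directed graph on $\{1,\dots,N\}$ without loops. Write $a_{ij}=1$ if there is a link $(i,j)$ by which $j$ acts on $i$, and $a_{ij}=0$ otherwise. Let $\mathcal P_1,\dots,\mathcal P_m$, $1<m<N$, be a partition into clusters of sizes $n_s$. The network is

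$$
\dot\theta_i=w_i+\sum_j a_{ij}k_{ij}\sin(\theta_j-\theta_i),\qquad
\dot k_{ij}=-\gamma k_{ij}+\mu_{ij}\Gamma(\theta_j-\theta_i), \tag{1}
$$

with one variable $k_{ij}$ per link. Here $\gamma>0$, $\Gamma\in C^1(\mathcal T_1)$ and $\delta=\max\{\max|\Gamma|,\max|\Gamma'|\}>0$. The plasticity $\mu_{ij}$ equals $\tilde\mu>0$ on intra-cluster links and $\mu>0$ on inter-cluster links. Two conditions of Feketa et al. (2020) are assumed throughout:

- **(A1)** $w_i=\bar w_s$ for all $i\in\mathcal P_s$.
- **(A2)** For $r\ne s$, the number $c_{sr}=\sum_{j\in\mathcal P_r}a_{ij}\ge0$ does not depend on $i\in\mathcal P_s$.

Let $c=\max_s\sum_{r\ne s}c_{sr}$, assumed positive, and $\mathcal I=\{(s,r):s\ne r,\ c_{sr}>0\}$. Choose $i_s\in\mathcal P_s$ and put $\varphi_s=\theta_{i_s}$ and $e_i=\theta_i-\varphi_s\in\mathbb R$ for $i\in\mathcal P_s$. For $\alpha=(s,r)$, let $\mathcal E_\alpha$ be the set of links in $\mathcal P_s\times\mathcal P_r$, and write

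$$
\psi_\alpha=\varphi_r-\varphi_s,\qquad \Omega_\alpha=\bar w_r-\bar w_s,\qquad \kappa=\frac{\tilde\mu\Gamma(0)}{\gamma},\qquad b=\frac{\mu\delta}{\gamma}.
$$

A multi-cluster formation is an invariant torus $\mathcal M=\{e=0,\ k=u(\varphi),\ \varphi\in\mathcal T_m\}$ with continuous $u$. It is *exponentially stable* if, for some $C,a>0$, all solutions starting near it satisfy $\operatorname{dist}(t)\le C\mathrm e^{-at}\operatorname{dist}(0)$, where $\operatorname{dist}$ is the distance to $\mathcal M$. It is *unstable* if some neighborhood of it is left by solutions starting arbitrarily close to it.

Let $\mathcal G_s$ be the subgraph induced on $\mathcal P_s$, and let $L_s$ be its Laplacian, $(L_sx)_i=\sum_{j\in\mathcal P_s}a_{ij}(x_i-x_j)$. The Laplacian of a directed graph with positive weights has the following standard properties. Zero is a semisimple eigenvalue, since $\mathrm e^{-tL_s}$ is stochastic. All other eigenvalues have positive real part. Zero is simple if and only if the graph has a *root*, that is, a node acting on every other node through a directed path (Ren and Beard, 2005).

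**Theorem 1** (Feketa et al., 2020, Thm. 2). *Assume (A1), (A2), a further condition (A3) relating $\mu$ to the frequencies, and*

- **(A4)** *for every $s$, all eigenvalues of $\operatorname{sign}\Gamma(0)\,L_s|_{\mathbb R^{n_s}/\mathbf 1}$ have positive real part.*

*Then, for fixed $\tilde\mu$ and all sufficiently small $\mu$, the torus is locally asymptotically stable.*

**Remark 1.** The original (A4) is written for a matrix $\tilde A_s-D_s^-$, which represents $-L_s|_{\mathbb R^{n_s}/\mathbf 1}$ in the coordinates $e_i$. By the properties above, (A4) holds exactly when $\Gamma(0)>0$ and every $\mathcal G_s$ has a root. Condition (A3), which requires all $w_i\neq0$, will not be used.

The next lemma is a frequency-independent version of the existence theorem of Feketa et al. (2019). It is proved by the Lyapunov–Perron method.

**Lemma 2.** *Assume (A1), (A2) and $12c\mu\delta<\gamma^2$. Then there is exactly one torus $\mathcal M$. The components of $u$ equal $\kappa$ on intra-cluster links and a common function $u_\alpha$, with $|u_\alpha|\le b$, on $\mathcal E_\alpha$. The map $u$ is Lipschitz. Along any solution, $\xi=|k-u(\varphi)|_\infty$ satisfies*

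$$
\dot\xi\le-\tfrac23\gamma\,\xi+C|e|_\infty, \tag{2}
$$

*where $C$ depends only on the system and on a bound for $|k(0)|_\infty$.*

**Proof.** Consider continuous paths $\phi:(-\infty,0]\to\mathbb R^m$ with finite norm $\|\phi\|=\sup_t\mathrm e^{\gamma t/2}|\phi(t)|_\infty$. Define

$$
k_{sr}[\phi](t)=\mu\int_{-\infty}^t\mathrm e^{-\gamma(t-t')}\Gamma(\phi_r-\phi_s)\,dt',
$$

$$
(\mathcal F_\varphi\phi)_s(t)=\varphi_s+\int_0^t\Big(\bar w_s+\sum_{r\ne s}c_{sr}k_{sr}[\phi]\sin(\phi_r-\phi_s)\Big)dt'.
$$

Then $|k_{sr}[\phi]|\le b$ and $\|k[\phi]-k[\phi']\|\le4b\|\phi-\phi'\|$. Consequently,

$$
\mathrm e^{\gamma t/2}|\mathcal F_\varphi\phi-\mathcal F_{\varphi'}\phi'|_\infty(t)\le \mathrm e^{\gamma t/2}|\varphi-\varphi'|_\infty+(1-\mathrm e^{\gamma t/2})\frac{12cb}{\gamma}\|\phi-\phi'\|.
$$

Since $12cb<\gamma$, the map $\mathcal F_\varphi$ has a unique fixed point $\phi_\varphi$. The right-hand side is a convex combination, so $\|\phi_\varphi-\phi_{\varphi'}\|\le|\varphi-\varphi'|_\infty$. Thus $u_\alpha(\varphi)=k_\alpha[\phi_\varphi](0)$ is $4b$-Lipschitz. It is periodic by uniqueness.

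The fixed points correspond exactly to the solutions of (1) on $(-\infty,0]$ with $e\equiv0$ and bounded $k$. By (A1) and (A2), these solutions keep $e\equiv0$ for positive times. Hence the graph of $u$ is invariant. It contains every invariant torus of the required form, which gives uniqueness.

To prove (2), note that $k$ stays bounded in forward time. At a given time, compare the solution with the solution $\varphi^*$ on $\mathcal M$ that has the same value of $\varphi$. At that time $|\dot\varphi-\dot\varphi^*|_\infty\le c\xi+C|e|_\infty$. The Lipschitz bound yields

$$
\Big|\Big(\frac d{dt}+\gamma\Big)(k-u(\varphi))\Big|_\infty\le4bc\,\xi+C'|e|_\infty,
$$

and $4bc<\gamma/3$. ∎

The problem is to decide whether $\mathcal M$ is stable for small $\mu$ without assuming (A4).

## 3. Stability of multi-cluster formations

Call clusters $s\ne r$ *linked* if $c_{sr}+c_{rs}>0$. Let $d_\Gamma$ be the degree of $\Gamma$ if it is a trigonometric polynomial, and $d_\Gamma=\infty$ otherwise. The nonresonance condition is:

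- **(A5)** $\Omega_{sr}\ne0$ for linked $s,r$. If $r\ne r'$ are both linked to $s$, then $p\,\Omega_{sr}\ne q\,\Omega_{sr'}$ for all integers with $0<|p|,|q|\le d_\Gamma+1$.

It holds for almost all $\bar w$. For two clusters it only says that $\bar w_1\ne\bar w_2$.

For $\alpha\in\mathcal I$ define functions on $\mathcal T_1$ by

$$
K_\alpha(\psi)=\int_0^\infty\mathrm e^{-\gamma t}\Gamma(\psi-\Omega_\alpha t)\,dt,\qquad
J_\alpha(\psi)=\frac{\gamma\sin\psi+\Omega_\alpha\cos\psi}{\gamma^2+\Omega_\alpha^2},
$$

$$
H_\alpha=K_\alpha\sin\psi,\qquad G_\alpha=K_\alpha\cos\psi+\Gamma'J_\alpha .
$$

They satisfy

$$
\Omega_\alpha K_\alpha'+\gamma K_\alpha=\Gamma,\qquad -\Omega_\alpha J_\alpha'+\gamma J_\alpha=\sin\psi, \tag{3}
$$

so $K_\alpha,H_\alpha\in C^2$ under (A5). Let $A_{sr}=[a_{ij}]_{i\in\mathcal P_s,\,j\in\mathcal P_r}$, and set

$$
\sigma_{sr}(q)=\frac{\hat G_{sr}(q)\hat H_{rs}(q)}{\Omega_{rs}},
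$$

$$
M_s(\kappa)=\sum_{r:\,c_{sr}c_{rs}>0}\ \sum_{q\ne0}\sigma_{sr}(q)\Big[c_{sr}c_{rs}I-A_{sr}\Big(I+\frac{\kappa L_r}{\mathrm iq\Omega_{rs}}\Big)^{-1}A_{rs}\Big]. \tag{4}
$$

The inverses exist for all real $\kappa$, because $L_r$ has no nonzero imaginary eigenvalue. The series converges absolutely, $M_s$ is real, and $M_s\mathbf 1=0$.

The parameter $\tilde\mu$ may depend on $\mu$, provided that the limits

$$
\kappa_0=\lim_{\mu\to0}\kappa\in\mathbb R,\qquad \rho=\lim_{\mu\to0}\kappa/\mu^2\in[-\infty,+\infty] \tag{5}
$$

exist. This covers constant $\tilde\mu$ as in Theorem 1, and also $\tilde\mu=\mu$. In both cases $\rho=+\infty$, $0$ or $-\infty$, according to the sign of $\Gamma(0)$. If there are no intra-cluster links, $\tilde\mu$ plays no role and $\kappa$ is set to zero.

Let $\Pi_s$ be the projection onto $\ker L_s$ along $\operatorname{ran}L_s$, and define

$$
Q_s=\begin{cases}\big(\rho L_s+M_s(0)\big)\big|_{\mathbb R^{n_s}/\mathbf 1},&\rho\in\mathbb R,\\[2pt] \Pi_sM_s(\kappa_0)\big|_{\ker L_s/\mathbf 1},&\rho=+\infty.\end{cases}
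$$

Let $\lambda_*$ be the least real part of an eigenvalue of $Q_1,\dots,Q_m$, with $\lambda_*=+\infty$ if all these maps act on zero spaces. For $\rho=-\infty$ put $\lambda_*=-\infty$.

**Theorem 3.** *Assume (A1), (A2), (A5) and (5).*

1. *If $\lambda_*>0$, then $\mathcal M$ is exponentially stable for all sufficiently small $\mu$. For each $a\in(0,\lambda_*)$, the rate is at least $a\mu^2$ once $\mu$ is small enough.*
2. *If $\lambda_*<0$, then $\mathcal M$ is unstable for all sufficiently small $\mu$.*

**Proof.** The equations transverse to $\mathcal M$ are averaged to second order by a change of variables, as in the classical method (Sanders et al., 2007). A Lyapunov or Chetaev function is then constructed. Functions of one variable with index $\alpha$ are evaluated at $\psi_\alpha$.

*Step 1: expansion of the torus.* Let $\partial=\bar w\cdot\nabla_\varphi$ and $(\mathcal Rf)(\varphi)=\int_0^\infty\mathrm e^{-\gamma t}f(\varphi-\bar wt)\,dt$, so that $(\partial+\gamma)\mathcal Rf=f$. For $\alpha=(s,r)\in\mathcal I$ define the $C^1$ functions

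$$
F_\alpha(\varphi)=\sum_{r':\,(r,r')\in\mathcal I}c_{rr'}H_{rr'}-\sum_{r':\,(s,r')\in\mathcal I}c_{sr'}H_{sr'},\qquad U_\alpha=-\mathcal R(K_\alpha'F_\alpha).
$$

A bounded function on $\mathbb R$ with $\dot f+\gamma f=O(\mu^n)$ is itself $O(\mu^n)$. On $\mathcal M$ one has $\dot\varphi=\bar w+O(\mu)$, so by (3) this applies to $f=u_\alpha-\mu K_\alpha$ with $n=2$. That gives the first formula below. Applying it again with $n=3$ gives the second:

$$
\dot\psi_\alpha=\Omega_\alpha+\mu F_\alpha+O(\mu^2),\qquad u_\alpha=\mu K_\alpha+\mu^2U_\alpha+O(\mu^3)\quad\text{on }\mathcal M. \tag{6}
$$

*Step 2: transverse equations.* Let $\mathcal C\subset\mathbb R^N$ be the space of vectors that are constant on each cluster. Let $x$ be the class of $e$ in $\mathbb R^N/\mathcal C$. Let $\mu\eta_\alpha$ be the class of $(k_{ij})_{(i,j)\in\mathcal E_\alpha}$ modulo constant vectors, and put $v=(x,\eta)$.

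By (A1) and (A2), $\dot v=0$ whenever $v=0$, whatever the intra-cluster strengths are. The vector field is $C^1$, so $\dot v=\mathcal A(\varphi,e,k)v$ holds exactly, with a continuous matrix $\mathcal A$. On $\mathcal M$, this matrix is that of the variational equations

$$
\begin{aligned}
\dot x&=-\kappa Lx+\sum_\alpha\big(u_\alpha\cos\psi_\alpha\,B_\alpha x+\mu\sin\psi_\alpha\,S_\alpha\eta_\alpha\big),\\
\dot\eta_\alpha&=-\gamma\eta_\alpha+\Gamma'(\psi_\alpha)T_\alpha x.
\end{aligned} \tag{7}
$$

Here $L=\operatorname{diag}(L_s)$ and

$$
(T_\alpha x)_{ij}=x_j-x_i\ \text{ for }(i,j)\in\mathcal E_\alpha,\qquad (S_\alpha\eta)_i=\sum_{j:\,(i,j)\in\mathcal E_\alpha}\eta_{ij},\qquad B_\alpha=S_\alpha T_\alpha .
$$

These maps pass to the quotients by (A2). For $\alpha=(s,r)$, the vector $B_\alpha x$ is supported on $\mathcal P_s$ and equals $A_{sr}x^r-c_{sr}x^s$ there, where superscripts denote restriction to a cluster.

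*Step 3: normal form.* Put $R_{\alpha q}=(I+\kappa L/(\mathrm iq\Omega_\alpha))^{-1}$ and

$$
X_\alpha^\kappa=\frac1{\Omega_\alpha}\sum_{q\ne0}\hat H_\alpha(q)\mathrm e^{\mathrm iq\psi_\alpha}R_{\alpha q}B_\alpha,\qquad X^\kappa=\sum_\alpha X^\kappa_\alpha .
$$

Since $\sum_q|q\hat H_\alpha(q)|<\infty$, the function $X^\kappa_\alpha$ is $C^1$ and depends continuously on $\kappa$ in the $C^1$ norm. It solves

$$
\Omega_\alpha (X^\kappa_\alpha)'+\kappa LX^\kappa_\alpha=H_\alpha'B_\alpha. \tag{8}
$$

Omit the superscript when $\kappa=\kappa_0$, and define the following continuous functions of $\varphi$, which do not depend on $\mu$:

$$
Y_\alpha=\mathcal R\big(\Gamma'(\psi_\alpha)T_\alpha X-K_\alpha''F_\alpha T_\alpha\big),
$$

$$
W=\sum_\alpha\big(K_\alpha\cos\psi_\alpha\,B_\alpha X+U_\alpha\cos\psi_\alpha\,B_\alpha+\sin\psi_\alpha\,S_\alpha Y_\alpha-F_\alpha X_\alpha'\big).
$$

Fix $\varepsilon\in(0,1)$. Define $\tilde Y_\alpha$ like $Y_\alpha$, but with the argument of $\mathcal R$ replaced by a trigonometric polynomial uniformly within $\varepsilon^2$ of it. There is also a real trigonometric polynomial $Z$ with

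$$
\big|\partial Z+\kappa_0LZ-W+\langle W\rangle\big|\le\varepsilon. \tag{9}
$$

To see this, note that $T_\alpha X_{\alpha'}=0$ unless $\alpha$ and $\alpha'$ share a cluster. Hence $W$ is a finite sum of continuous functions of pairs $(\psi_\alpha,\psi_{\alpha'})$ that share a cluster. Each of them has only modes $\mathrm e^{\mathrm i(p\psi_\alpha+q\psi_{\alpha'})}$ with $|p|,|q|\le d_\Gamma+1$. By (A5), every such mode is either constant or has frequency $\omega=p\Omega_\alpha+q\Omega_{\alpha'}\ne0$. In the latter case $\mathrm i\omega+\kappa_0L$ is invertible. Approximating by Fejér means and solving mode by mode gives (9).

For small $\mu$, introduce new variables $(z,\zeta)$ by

$$
x=(I+\mu X^\kappa+\mu^2Z)z,\qquad \eta_\alpha=(K_\alpha'T_\alpha+\mu\tilde Y_\alpha)z+\frac\varepsilon\mu\zeta_\alpha, \tag{10}
$$

and put $\Lambda=|\kappa Lz|+\mu^2|z|+|\zeta|$. From now on, constants in $O(\cdot)$ are independent of $\varepsilon$ and $\mu$ once $\mu$ is small in terms of $\varepsilon$. The symbol $o(1)$ refers to $\mu\to0$ at fixed $\varepsilon$.

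Insert (6) and (10) into the first equation of (7). The terms of order $\mu$ cancel by (8), leaving

$$
(I+o(1))\dot z=-\kappa Lz+\mu^2\big(W-\partial Z-\kappa_0LZ+O(\varepsilon)+o(1)\big)z+O(\varepsilon|\zeta|).
$$

In particular, $\dot z=O(\Lambda)$ by (9). In the second equation of (7), the terms of order one cancel because $\Omega_\alpha K_\alpha''+\gamma K_\alpha'=\Gamma'$. The definition of $\tilde Y_\alpha$ then gives

$$
\frac\varepsilon\mu(\dot\zeta_\alpha+\gamma\zeta_\alpha)=\mu\big(O(\varepsilon^2)+o(1)\big)z+O(|\dot z|).
$$

Therefore, for small $\mu$,

$$
\dot z=(-\kappa L+\mu^2\langle W\rangle)z+O(\varepsilon\Lambda),\qquad \dot\zeta=-\gamma\zeta+O(\varepsilon\Lambda). \tag{11}
$$

The substitution (10) is $C^1$ in $\varphi$. Along solutions of the nonlinear system, $(z,\zeta)$ thus satisfies a linear equation whose matrix is a continuous function of the state. For fixed $\mu$, there is a bounded neighborhood $\mathcal U$ of $\mathcal M$ in which this matrix differs by at most $\varepsilon\mu^2$ from its value at $(\varphi,0,u(\varphi))$. Hence (11) holds for all solutions of (1) while they stay in $\mathcal U$.

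*Step 4: the mean of $W$.* This computation is done on $\mathbb R^N$, with $\kappa=\kappa_0$. By (3) and integration by parts,

$$
\langle\sin\psi_\alpha\,\mathcal Rf\rangle=\langle J_\alpha f\rangle,\qquad \langle\cos\psi_\alpha\,\mathcal Rf\rangle=\langle J_\alpha'f\rangle .
$$

It follows that

$$
\langle W\rangle=\sum_\alpha\Big\langle G_\alpha B_\alpha X-F_\alpha\big[(J_\alpha K_\alpha')'B_\alpha+X_\alpha'\big]\Big\rangle .
$$

Equations (3) also give $\Omega_\alpha(J_\alpha K_\alpha')'=G_\alpha-H_\alpha'$, so $\langle G_\alpha\rangle=0$. By (8), the square bracket equals $(G_\alpha B_\alpha-\kappa_0LX_\alpha)/\Omega_\alpha$. Write $\equiv$ for equality up to matrices of the form $\kappa_0(LC_1+C_2L)$. Then

$$
\langle W\rangle\equiv\sum_\alpha\big\langle G_\alpha B_\alpha(X-\Omega_\alpha^{-1}F_\alpha I)\big\rangle .
$$

Fix $\alpha=(s,r)$ and let $\bar\alpha=(r,s)$. Both $X$ and $F_\alpha$ are sums of functions of single variables $\psi_{\alpha'}$. Since $\langle G_\alpha\rangle=0$, only $\alpha'=\alpha$ and $\alpha'=\bar\alpha$ contribute.

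The contribution of $\alpha'=\alpha$ is

$$
\Omega_\alpha^{-1}\sum_{q\ne0}\hat G_\alpha(-q)\hat H_\alpha(q)\,B_\alpha(R_{\alpha q}B_\alpha+c_{sr}I).
$$

On vectors supported on $\mathcal P_s$, the map $B_\alpha$ is multiplication by $-c_{sr}$. The matrix in this sum is therefore $c_{sr}(I-R_{\alpha q})B_\alpha$. As $I-R_{\alpha q}=\kappa_0LR_{\alpha q}/(\mathrm iq\Omega_\alpha)$, the contribution is $\equiv0$.

The term $\alpha'=\bar\alpha$ is present when $c_{rs}>0$. Since $\psi_{\bar\alpha}=-\psi_\alpha$ and $\Omega_{\bar\alpha}=-\Omega_\alpha$, it contributes

$$
\sum_{q\ne0}\sigma_{sr}(q)\,B_\alpha(R_{\bar\alpha q}B_{\bar\alpha}+c_{rs}I).
$$

Let $R^r$ be the $r$-th diagonal block of $R_{\bar\alpha q}$. The matrix in this sum sends $x$ to the vector supported on $\mathcal P_s$ with value

$$
(A_{sr}R^rA_{rs}-c_{sr}c_{rs}I)x^s+c_{rs}A_{sr}(I-R^r)x^r .
$$

The last term has the factor $\kappa_0L_r$ on the right. Comparison with (4) shows that $\langle W\rangle\equiv-M$, where $M=\operatorname{diag}(M_s(\kappa_0))$. With $\Pi=\operatorname{diag}(\Pi_s)$, this gives

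$$
\Pi\langle W\rangle\Pi=-\Pi M\Pi,\qquad\text{and}\qquad \langle W\rangle=-M\ \text{ if }\kappa_0=0. \tag{12}
$$

*Step 5: stability and instability.* If $\rho$ is finite, then $\kappa_0=0$; put $z_0=z$ and $z_1=0$. If $\rho=\pm\infty$, put $z_0=\Pi z$ and $z_1=z-z_0$; then $\mu^2|z_1|=o(1)\Lambda$. In all cases

$$
\Lambda=O\big(\mu^2|z_0|+|\kappa||z_1|+|\zeta|\big).
$$

First let $\rho>-\infty$, and put $Q=\bigoplus_sQ_s$. By (11) and (12),

$$
\dot z_0=-\mu^2Qz_0+O(\varepsilon\Lambda),\qquad \dot z_1=-\kappa Lz_1+O(\mu^2|z_0|)+O(\varepsilon\Lambda).
$$

Take a real $a$ that is not the real part of an eigenvalue of $Q$. Split $z_0=z_++z_-$ along the spectral subspaces of $Q$ with real parts above and below $a$. There are $c_0>0$ and inner products on these subspaces and on $\operatorname{ran}L$ such that

$$
(z_+,Qz_+)\ge(a+2c_0)|z_+|^2,\quad (z_-,Qz_-)\le(a-2c_0)|z_-|^2,\quad (z_1,Lz_1)\ge2c_0|z_1|^2.
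$$

Set $V=|z_+|-|z_-|+\vartheta|z_1|+|\zeta|$. Choose $\vartheta>0$, independent of $\varepsilon$ and $\mu$, so that the term $O(\mu^2|z_0|)$ contributes at most $c_0\mu^2(|z_+|+|z_-|)$ to $\dot V$. Then

$$
\dot V+a\mu^2V\le-c_0\mu^2(|z_+|+|z_-|)-\vartheta(2c_0\kappa-a\mu^2)|z_1|-(\gamma-a\mu^2)|\zeta|+O(\varepsilon\Lambda).
$$

Taking first $\varepsilon$ and then $\mu$ small yields $\dot V\le-a\mu^2V$ in $\mathcal U$.

Suppose $0<a<\lambda_*$. Then $z_-=0$ and, for fixed $\mu$, $V$ is equivalent to $|v|$. Hence $|e(t)|\le C\mathrm e^{-a\mu^2t}\operatorname{dist}(0)$ while the solution is in $\mathcal U$. By (2), $\xi$ obeys a bound of the same form, and so does $\operatorname{dist}(t)$. Solutions starting close enough to $\mathcal M$ therefore never leave $\mathcal U$, which proves assertion 1.

Suppose $\lambda_*<0$, and take $a\in(\lambda_*,0)$. There are states arbitrarily close to $\mathcal M$ with $V<0$. For them $V(t)\le V(0)\mathrm e^{|a|\mu^2t}$. Since $V$ is bounded on $\mathcal U$, these solutions leave $\mathcal U$.

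Finally let $\rho=-\infty$. Then $L\ne0$, so $z_1$ ranges over a nonzero space. For $V=|z_0|+|\zeta|-|z_1|$, equation (11) gives

$$
\dot V-c_0|\kappa|V\le-\big(c_0|\kappa|-O(\mu^2)\big)(|z_0|+|z_1|)-\gamma|\zeta|+O(\varepsilon\Lambda)\le0
$$

for small $\varepsilon$ and $\mu$. Solutions with $V(0)<0$ again leave $\mathcal U$. ∎

The matrix $M_s$ describes round trips. A phase error in $\mathcal P_s$ excites an oscillation in $\mathcal P_r$, which is filtered by the links of $\mathcal G_r$ and returns to $\mathcal P_s$ with a mean effect of order $\mu^2$. For $\rho=+\infty$, this effect matters only on $\ker L_s/\mathbf 1$, the directions that the internal links leave uncontrolled.

**Remark 2.** For constant $\tilde\mu$, condition (A4) is exactly the case $\lambda_*=+\infty$. Under (A4) and (A5), Theorem 3 also gives stability for small $\tilde\mu=\mu$. Theorem 1 does not cover this choice, since it fixes $\tilde\mu$ first.

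Under (A4), resonances can be allowed and the estimates become explicit. The following quantities are needed:

- $\Delta\in(0,\pi)$ and $0<k_-<k_+$ are such that $k_-<\tilde\mu\Gamma/\gamma<k_+$ on $[-\Delta,\Delta]$.
- $d$ is the largest in-degree in the graphs $\mathcal G_s$, and $h$ is an integer such that each $\mathcal G_s$ has a root reaching all its nodes in at most $h$ steps.
- $\Theta(t)=\max_s\max_{i,j\in\mathcal P_s}|e_i(t)-e_j(t)|$.
- $\xi_0$ is the $|\cdot|_\infty$-distance from the initial inter-cluster strengths to the vectors that are constant on each $\mathcal E_\alpha$ with values in $[-b,b]$.

**Theorem 4.** *Assume (A1), (A2) and (A4), and put*

$$
\tau=\frac{h}{dk_+}\Big(\frac{3dk_+\Delta}{k_-\sin\Delta}\Big)^h,\qquad \mu_0=\frac{\gamma}{4c\delta}\min\Big\{\frac\gamma3,\frac1\tau\Big\}.
$$

*For $\mu<\mu_0$ and arbitrary $\bar w$, the torus $\mathcal M$ is exponentially stable. It attracts exponentially every solution whose initial intra-cluster strengths lie in $[k_-,k_+]$ and for which*

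$$
\Theta(0)+\frac{2c\,\xi_0}{\gamma}<(1-4cb\tau)\Delta. \tag{13}
$$

**Proof.** The argument uses the standard contraction of the spread $\max_ix_i-\min_ix_i$ in consensus systems (Moreau, 2004).

While $\Theta\le\Delta$, the intra-cluster strengths remain in $[k_-,k_+]$. The lifted phases of cluster $s$ then satisfy

$$
\dot\theta^s=\bar w_s\mathbf 1-L_s(t)\theta^s+g^s .
$$

Here $g^s$ is the inter-cluster input, and $L_s(t)$ is a Laplacian of $\mathcal G_s$ with weights in $[\omega,k_+]$, where $\omega=k_-\sin\Delta/\Delta$.

Let $A_s$ be the adjacency matrix of $\mathcal G_s$ and $t_0=h/(dk_+)$. The transition matrices of $-L_s(t)$ are stochastic. Over a time $t_0$, they dominate $\exp(t_0(\omega A_s-dk_+I))$ entrywise. The entries in the column of the root are thus at least

$$
\mathrm e^{-h}\min_{0\le l\le h}\frac{(\omega t_0)^l}{l!}\ge\Big(\frac{\omega}{3dk_+}\Big)^h=\frac{t_0}\tau .
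$$

Over a time $t$, the spread therefore contracts by the factor $p(t)=(1-t_0/\tau)^{\lfloor t/t_0\rfloor}$, and $\int_0^\infty p=\tau$.

Put $E(t)=\gamma\mathrm e^{-\gamma t}$ and let $*$ denote convolution on $[0,\infty)$. On inter-cluster links write $k_{ij}=\bar k_{ij}+\tilde k_{ij}\mathrm e^{-\gamma t}$. Here the constants satisfy $|\tilde k_{ij}|\le\xi_0$, and $\bar k(0)$ is constant on each $\mathcal E_\alpha$ with values in $[-b,b]$. Then $|\bar k_{ij}|\le b$ for all times, and two components of $\bar k$ on the same $\mathcal E_\alpha$ differ by at most $2b\,E*\Theta$.

By (A2), the links entering two nodes of $\mathcal P_s$ from each other cluster can be paired. Hence the spread of $g^s$ is at most $2c\,(\xi_0\mathrm e^{-\gamma t}+b\Theta+bE*\Theta)$. Variation of constants gives

$$
\Theta\le\Theta(0)\,p+\frac{2c\,\xi_0}\gamma\,p*E+2cb\,(p+p*E)*\Theta. \tag{14}
$$

The last kernel has integral $4cb\tau<1$, while $p\le1$ and $p*E\le1$. By (13), $\Theta$ stays below a constant smaller than $\Delta$, so (14) holds for all $t\ge0$.

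For small $a>0$, the kernel multiplied by $\mathrm e^{at}$ still has integral less than one, and $\mathrm e^{at}p$ and $\mathrm e^{at}(p*E)$ are bounded. Thus $\Theta(t)\le C(\Theta(0)+\xi_0)\mathrm e^{-at}$. Lemma 2 applies because $\mu<\mu_0$, and (2) gives exponential convergence to $\mathcal M$. Since $\xi_0\le\xi(0)$ and $k_-<\kappa<k_+$, the admitted states include a neighborhood of $\mathcal M$, and the same bounds give exponential stability. ∎

For the common rules $\Gamma(\psi)=\cos(\psi+\beta)$, Theorem 3 leads to conditions on the graph. Write $\Omega=\Omega_{sr}$. The definitions give

$$
G_{sr}=\frac{\gamma\cos(2\psi+\beta)}{\gamma^2+\Omega^2},\qquad \hat H_{rs}(2)=\frac{\mathrm e^{\mathrm i\beta}}{4\mathrm i(\gamma-\mathrm i\Omega)},\qquad \sigma_{sr}(2)=\frac{\gamma\,\mathrm e^{2\mathrm i\beta}(\mathrm i\gamma-\Omega)}{8\Omega(\gamma^2+\Omega^2)^2}.
$$

Only $q=\pm2$ contribute to (4), so

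$$
M_s(\kappa)=\sum_{r:\,c_{sr}c_{rs}>0}\big[\bar\sigma_{sr}L^\circ_{sr}+A_{sr}\,g_{sr}(\kappa L_r)A_{rs}\big], \tag{15}
$$

where

$$
L^\circ_{sr}=c_{sr}c_{rs}I-A_{sr}A_{rs},\qquad g_{sr}(\ell)=\frac{\ell(\bar\sigma_{sr}\ell+\nu_{sr})}{\ell^2+4\Omega^2},
$$

$$
\bar\sigma_{sr}=-\frac{\gamma\big(\cos2\beta+\frac\gamma\Omega\sin2\beta\big)}{4(\gamma^2+\Omega^2)^2},\qquad \nu_{sr}=-\frac{\gamma^2\big(\cos2\beta-\frac\Omega\gamma\sin2\beta\big)}{2(\gamma^2+\Omega^2)^2}.
$$

Let $\chi=\max_{\alpha\in\mathcal I}\max\{\gamma/|\Omega_\alpha|,\ |\Omega_\alpha|/\gamma\}$.

**Corollary 5.** *Assume (A1), (A2) and (A5). Let $\mathcal G$ be undirected and connected, let $\tilde\mu$ be fixed, and let $\Gamma(\psi)=\cos(\psi+\beta)$ with $|\beta|<\pi/2$.*

1. *Let $\cos2\beta<-\chi|\sin2\beta|$. Suppose that any two nodes of a cluster $\mathcal P_s$ are joined by a path each of whose excursions from $\mathcal P_s$ stays in a single cluster. Then $\mathcal M$ is exponentially stable for all small $\mu$.*
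2. *Let $\cos2\beta>\chi|\sin2\beta|$, which includes the Hebbian rule $\beta=0$. Suppose that the graph of linked clusters is a tree, or that some $\mathcal G_s$ is connected. Then, for all small $\mu$, $\mathcal M$ is exponentially stable if (A4) holds and unstable otherwise.*

*For $m=2$, the path condition and the tree condition hold automatically.*

**Proof.** Here $\rho=+\infty$, $\kappa>0$, and $\Pi_s$ is an orthogonal projection. Moreover,

$$
x^\top L^\circ_{sr}x=\frac12\sum_{j\in\mathcal P_r}\sum_{i,l\in\mathcal P_s}a_{ji}a_{jl}(x_i-x_l)^2 .
$$

All $\bar\sigma_{sr}$ and $\nu_{sr}$ are positive in case 1 and negative in case 2. So all terms of (15) are positive semidefinite in case 1 and negative semidefinite in case 2.

Let $x\in\ker L_s$ satisfy $x^\top M_sx=0$. Then $x$ is constant on each component of $\mathcal G_s$. For every $r$ linked to $s$, also $x^\top L^\circ_{sr}x=0$ and $L_rA_{rs}x=0$. Hence $x$ takes a single value on the $\mathcal P_s$-neighbors of each component of $\mathcal G_r$.

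In case 1, the path condition forces $x$ to be constant. Thus $\lambda_*>0$.

In case 2, (A4) gives $\lambda_*=+\infty$. Conversely, if $\lambda_*\ge0$, then $x^\top M_sx$ vanishes on all of $\ker L_s$, for every $s$. For linked $s,r$, each component of $\mathcal G_r$ is then adjacent to exactly one component of $\mathcal G_s$, and vice versa. Adjacency thus matches the components bijectively, and all $\mathcal G_s$ have the same number of them. This number is one if some $\mathcal G_s$ is connected. In the tree case it equals the number of components of $\mathcal G$, which is also one. So (A4) holds, and its failure implies $\lambda_*<0$. ∎

**Remark 3.** For two clusters, the graph hypothesis in case 1 cannot be weakened. If the undirected graph $\mathcal G$ is disconnected, each component meets both clusters, since $c>0$. Rotating one component by a small angle turns a solution on $\mathcal M$ into a solution with constant nonzero $e$.

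The *round-trip graph* of $\mathcal P_s$ is the graph on $\mathcal P_s$ in which $l$ acts on $i\neq l$ whenever $a_{ij}a_{jl}=1$ for some $j\notin\mathcal P_s$.

**Corollary 6.** *Assume (A1), (A2) and (A5), and let $\Gamma=\pm\sin$. If the round-trip graph of every cluster has a root, then $\mathcal M$ is exponentially stable for all small $\mu$. The network may be directed, and $\tilde\mu$ and the intra-cluster links are arbitrary.*

**Proof.** Here $\kappa=\rho=0$ and $\bar\sigma_{sr}=\gamma/(4(\gamma^2+\Omega_{sr}^2)^2)>0$. By (15), $M_s(0)$ is a Laplacian of the round-trip graph with positive weights. Hence $\lambda_*>0$. ∎

**Remark 4.** For a constant rule $\Gamma$, the only nonzero coefficients $\sigma_{sr}(\pm1)$ are purely imaginary, so $M_s(0)=0$. The stabilizing term in Corollary 6 therefore comes from the dependence of the learning rule on the phases.

## 4. Examples

Theorem 3 is applied to the two graphs used in Feketa et al. (2020). All conclusions follow from (15) and refer to sufficiently small $\mu$.

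**Example 1.** In an all-to-all network, $c_{sr}=n_r$. On $\mathbb R^{n_s}/\mathbf 1$ one has $L_s=n_sI$ and $A_{sr}A_{rs}=0$. For finite $\rho$,

$$
Q_s=n_s\Big(\rho+\sum_{r\ne s}n_r\bar\sigma_{sr}\Big)I .
$$

Take $(n_1,n_2)=(3,2)$, $\gamma=1$, $\bar w=(1/2,\sqrt2/3)$, $\Gamma=\cos$ and $\tilde\mu=\rho\mu^2$. The torus is exponentially stable for $\rho>\rho_c$ and unstable for $0<\rho<\rho_c$, where

$$
\rho_c=\frac{3}{4(1+\Omega_{12}^2)^2}\approx0.749 .
$$

Condition (A4) holds on both sides of this threshold.

On the same graph, take $\gamma=\Omega_{12}=1$ and $\beta=7\pi/12$. Then $\Gamma(0)<0$, $\bar\sigma_{12}=(\sqrt3+1)/32$ and $\bar\sigma_{21}=(\sqrt3-1)/32$. For $-3(\sqrt3-1)/32<\rho<0$, the torus is exponentially stable, although every intra-cluster coupling on it is repulsive.

**Example 2.** Let $\mathcal P_1=\{1,2,3\}$, $\mathcal P_2=\{4,5,6,7\}$, $\gamma=0.2$, $\bar w=(1/2,2/\sqrt5)$ and

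$$
A_{12}=\begin{pmatrix}0&1&0&0\\0&0&0&1\\1&0&0&0\end{pmatrix},\qquad A_{21}=\begin{pmatrix}0&1&0\\0&1&0\\0&0&1\\0&0&1\end{pmatrix}.
$$

Remove all intra-cluster links. The eigenvalues of $L^\circ_{12}$ are $0,1,2$, and those of $L^\circ_{21}$ are $0,1,1,2$. For $\Gamma=\sin$,

$$
\lambda_*=\frac{\gamma}{4(\gamma^2+\Omega_{12}^2)^2}\approx1.31,
$$

so the formation is exponentially stable without any link inside a cluster. For $\Gamma=\cos$, one obtains $\lambda_*\approx-2.61$, and the formation is unstable.

## 5. Conclusion

Under (A1), (A2), nonresonant frequencies and weak inter-cluster plasticity, the stability of a multi-cluster formation is decided by the sign of $\lambda_*$ whenever $\lambda_*\ne0$. Whether a cluster needs internal links depends on the learning rule. Under (A4), an explicit plasticity threshold and region of attraction hold for all cluster frequencies.

Three questions remain open. The critical case $\lambda_*=0$ requires terms beyond second order. Resonant frequencies are covered only under (A4). Finally, the admissible range of $\mu$ in Theorem 3 has not been made explicit.
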